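# Minimax-Optimal Exploration with Resets and a Few Queries to a Linear-Value Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning (RL) with resets and an interactive expert whose value function is linear in $d$ known features. Amortila, Jiang, Madeka and Foster showed that $O(d\ln(B/\varepsilon))$ expert queries and $\tilde O(d^2AH^5B^4/\varepsilon^4)$ interactions suffice to come within $\varepsilon$ of the expert. Here $A$ is the number of actions, $H$ is the horizon, and $B$ bounds the parameter norm. We give a computationally efficient algorithm, Pythia, which uses $\tilde O(d)$ expert queries and only $\tilde O(dAH^2V^3/\varepsilon^3)$ interactions, where $V\le\min\{H,B\}$ bounds the expert's value. Other tunings remove all logarithms from the number of queries, or tolerate a misspecification of order $\varepsilon/H$ in every dimension. We then show that $\Omega(dAH^2V^3/\varepsilon^3)$ interactions are necessary when $B\ge V\sqrt d$ and the horizon is at least logarithmic. The lower bound holds for *every* finite budget of expert queries, even if the expert is optimal. In this regime the minimax exploration cost is therefore determined up to logarithmic factors, and $\tilde O(d)$ queries already attain it.

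## 1 Introduction

Linear realizability of a single value function does not make RL tractable. Even with a simulator, exponentially many samples may be needed [WAS21, WSG22]. Amortila, Jiang, Madeka and Foster [AJMF22] showed that a little advice removes this obstacle. Their algorithm, Delphi, asks an expert for its action at $\tilde O(d)$ states and does the remaining work through polynomially many interactions with the environment.

The polynomial is large, however. When values are of order $H$ and the parameter has the customary norm $H\sqrt d$, Delphi's bound is $\tilde O(d^4AH^9/\varepsilon^4)$. Part of this cost might be the price of consulting the expert so rarely. This leads to our question:

> *How much exploration does it take to compete with an expert whose value is linear, and can additional advice reduce it?*

Our main result is the Pythia algorithm, which works under the same assumptions as Delphi. Let $V$ bound the expert's value; $V=\min\{H,B\}$ is always valid. A parameter $K$ controls how accurately each expert action is measured.

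| | Oracle calls | Interactions |
|---|---|---|
| Delphi [AJMF22] | $O(d\ln(B/\varepsilon))$ | $\tilde O(d^2AH^5B^4/\varepsilon^4)$ |
| Pythia, $K=BH/\varepsilon$ | $O(d)$ | $\tilde O(dAH^3V^2B/\varepsilon^3)$ |
| Pythia, $K=V/\varepsilon$ | $O\big(d+d\,\frac{\ln(BH/V)}{\ln(eV/\varepsilon)}\big)$ | $\tilde O(dAH^2V^3/\varepsilon^3)$ |
| Lower bound, for $B\ge V\sqrt d$ and $H\gtrsim\ln(AV/\varepsilon)$ | any finite budget | $\Omega(dAH^2V^3/\varepsilon^3)$ |

In the customary scaling, the cost falls from $d^4AH^9/\varepsilon^4$ to $dAH^5/\varepsilon^3$, and **every exponent is now optimal**. In particular, the correct dependence on accuracy is $\varepsilon^{-3}$, rather than the familiar $\varepsilon^{-2}$.

Section 2 fixes the model. Section 3 presents the algorithm and the structure of its analysis, and Section 4 presents the lower bound. Sections 5 and 6 discuss earlier work and open questions. Complete proofs are in the appendices.

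## 2 Background & Problem Setting

**Notation.** Let $[n]=\{1,\dots,n\}$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. The symbol $\tilde O$ hides polylogarithmic factors in all parameters, including $B$ and $1/\delta$.

**MDPs and value functions.** The MDP has action set $[A]$ and a state space of arbitrary size, divided into $H$ layers. Playing $a$ at $s$ produces a reward $R\in[0,1]$ with mean $r(s,a)$ and a state $S'$ in the next layer. Episodes start at a state $s_0$ in layer $1$. After layer $H$ they end in a terminal state, whose value and features are zero. We write $v^\pi(s)$ for the expected return of $\pi$ from $s$.

**Function approximation with an expert.** The learner knows features $\varphi(s)\in\mathbb R^d$ with $\|\varphi(s)\|_2\le1$. Put $v_\theta(s)=\langle\varphi(s),\theta\rangle$. We adopt the three assumptions of [AJMF22].

**Assumption 2.1 (Interactive expert).** An oracle call at a state $s$ returns $\pi^\circ(s)$, where $\pi^\circ$ is a deterministic, possibly suboptimal, policy.

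**Assumption 2.2 (Linear expert value).** The function $v^\circ:=v^{\pi^\circ}$ equals $v_{\theta^\circ}$ for some $\theta^\circ$ with $\|\theta^\circ\|_2\le B$, where $B\ge1$ is known.

**Assumption 2.3 (Resets).** The learner may undo its most recent transition.

Fix a known $V\in[1,\min\{H,B\}]$ with $\sup_s v^\circ(s)\le V$. An *interaction* is one sampled transition. A policy $\hat\pi$ is *$\varepsilon$-optimal* if $v^{\hat\pi}(s_0)\ge v^\circ(s_0)-\varepsilon$. We take $0<\varepsilon\le V$.

**The output policy.** State values alone do not specify an action. Delphi's output policy therefore uses resets to sample each action at the current state before committing to one, and ours does the same.

Our lower bound allows a wider class of outputs. A *lookahead policy* may depend on the history of the current episode and on the exact laws of $(R,S')$, for all actions, at each state visited in that episode. Once it commits to an action, a fresh transition is drawn. It cannot call the oracle.

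## 3 The Pythia algorithm

**Theorem 3.1.** *Suppose Assumptions 2.1–2.3 hold, and let $K\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Pythia returns an $\varepsilon$-optimal policy. On every run it uses at most*

$$
1+d+\frac{2d\ln(2560\,BH/\varepsilon)}{1+\ln K}\quad\text{oracle calls}
\qquad\text{and}\qquad
\tilde O\left(\frac{dAH^2V^2}{\varepsilon^2}\Big(\frac V\varepsilon+K\Big)\right)\quad\text{interactions.}
$$

*It performs $O(d)$ arithmetic operations per interaction and $\tilde O(d^3)$ further operations. The returned policy draws $\tilde O(AHV^2/\varepsilon^2)$ samples per decision.*

The choices $K=BH/\varepsilon$ and $K=V/\varepsilon$ give the two rows in the table.

**Intuition for Pythia.** We retain the outer scheme of Delphi and of its predecessor TensorPlan [WAJ+21]. A candidate $\theta$ is tested by rollouts. If no action at some state can deliver the value that $\theta$ promises, the expert's action there supplies a linear constraint on $\theta^\circ$. Our rate is the product

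$$
\underbrace{d}_{\text{candidates}}\times\underbrace{V/\varepsilon}_{\text{episodes per test}}\times\underbrace{AH}_{\text{pairs per episode}}\times\underbrace{HV^2/\varepsilon^2}_{\text{samples per pair}}.
$$

The second factor suffices because a test only has to detect an event of probability about $\varepsilon/V$. The last factor suffices because we score each action by its temporal difference (TD) error plus a second-moment bonus. The second moments sum to $O(V^2)$ over a whole episode. Clipping the candidate values removes the polynomial dependence on $B$.

For the first factor, we keep $\theta^\circ$ in an ellipsoid

$$
\mathcal E(c,\Sigma)=\{\theta:\|\theta-c\|^2_{\Sigma^{-1}}\le d\}.
$$

Central cuts would need $\tilde O(d^2)$ iterations. The usual analysis of the most optimistic candidate needs measurements that are finer by a factor $\sqrt d$. We instead move from the centre a fraction $1/\sqrt d$ of the way towards the most optimistic point. If this candidate passes, we obtain a deep cut. If it fails, we obtain a two-sided constraint. Either outcome removes a constant fraction of the volume.

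**The candidate policies.** Appendix A lists the hyperparameters. Their scales are $W=10V$, $\lambda\asymp\varepsilon/V^2$, $\tau\asymp\varepsilon/H$ and $\eta=\tau/(5\sqrt K)$. Let $f_\theta$ be $v_\theta$ clipped to $[-W,W]$. For a transition from $(s,a)$, define

$$
Y=R+f_\theta(S')-f_\theta(s),\qquad \mu(s,a)=\mathbb E[Y],\qquad \nu(s,a)=\mathbb E[Y^2].
$$

At a state $s$, the policy $\pi_\theta$ draws $n_{\rm eval}$ fresh transitions for each action and computes

$$
\hat u(s,a)=\frac1{n_{\rm eval}}\sum_i\big(Y_i+\lambda Y_i^2\big).
$$

It plays an action maximizing $\hat u(s,\cdot)$. It raises an *alarm* if this maximum is below $-3\tau$.

**Algorithm 1: Pythia**

1. Set $c=0$, $\Sigma=(4B^2/d)I$ and $\Gamma=0$.
2. While $\Gamma\le D$:
   - Set $\theta=c+\Sigma\varphi(s_0)/\|\varphi(s_0)\|_\Sigma$.
   - Run $n_{\rm roll}$ episodes of $\pi_\theta$, stopping at the first alarm. If there is an alarm at a state $s$, draw $n_{\rm ref}$ fresh transitions from $s$ for each action.
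   - Perform the first applicable update.
     - **Pass.** If there was no alarm, record $\theta$, set $(c,\Sigma)\leftarrow(\theta,e^{-1/d}\Sigma)$, and add $1$ to $\Gamma$.
     - **Range cut.** If $|v_\theta(\tilde s)|>W$, where $\tilde s$ is $s$ or one of the freshly drawn successors, call $\mathrm{Slab}(\varphi(\tilde s)/(2V),0)$ and add $1$ to $\Gamma$.
     - **Oracle cut.** Otherwise call the oracle at $s$. Let $\tilde r$ and $\tilde\varphi$ be the averages of $R$ and $\varphi(S')$ over the $n_{\rm ref}$ transitions of $\pi^\circ(s)$. Call $\mathrm{Slab}((\tilde\varphi-\varphi(s))/\eta,\ \tilde r/\eta)$ and add $1+\ln K$ to $\Gamma$.
3. Return $\pi_\theta$ for the recorded $\theta$ with the largest $v_\theta(s_0)$. Use $\theta=0$ if none was recorded.

**Algorithm 2: $\mathrm{Slab}(x,y)$**

With $u=x^\top\Sigma x$ and $z=\langle x,c\rangle+y$, update simultaneously

$$
c\leftarrow c-\frac{z\,\Sigma x}{1+u},\qquad
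\Sigma\leftarrow\exp\left(\frac1d\Big(1-\frac{z^2}{1+u}\Big)\right)\left(\Sigma-\frac{\Sigma xx^\top\Sigma}{1+u}\right).
$$

We assume $\varphi(s_0)\ne0$, since otherwise every policy is $\varepsilon$-optimal.

### 3.1 Proof outline

The argument has four parts, whose lemmas are proved in Appendix A. Let $p_\theta$ be the probability that an episode of $\pi_\theta$ raises an alarm.

#### Part 1: Concentration bounds

**Lemma 3.2 (Good event).** *With probability at least $1-\delta$, the following hold throughout the run.*

1. *Every recorded $\theta$ has $p_\theta\le\varepsilon/(8W)$.*
2. *At every alarm and for every action, the average of $Y$ over the $n_{\rm ref}$ transitions is at most $-\tau$.*
3. *At every alarm state $s$, the average of $R+v^\circ(S')-v^\circ(s)$ over the $n_{\rm ref}$ transitions of $\pi^\circ(s)$ has absolute value at most $\eta/2$.*

#### Part 2: Volume reduction

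**Lemma 3.3 (Both outcomes give progress).** *Let $\Sigma\succ0$ and $\theta=c+\Sigma\varphi(s_0)/\|\varphi(s_0)\|_\Sigma$.*

1. *The pass update retains every $\theta'\in\mathcal E(c,\Sigma)$ with $v_{\theta'}(s_0)\ge v_\theta(s_0)$. It lowers $\ln\det\Sigma$ by $1$.*
2. *$\mathrm{Slab}(x,y)$ preserves positive definiteness and retains every $\theta'\in\mathcal E(c,\Sigma)$ with $|\langle x,\theta'\rangle+y|\le1$. If $|\langle x,\theta\rangle+y|\ge Z>0$, it lowers $\ln\det\Sigma$ by at least $2\ln Z-2$.*

#### Part 3: Optimism

Individual candidates need not be optimistic. However, the ellipsoid cannot keep shrinking around a ball of radius $\rho=\eta/8$, and this forces a nearly optimistic candidate to pass.

**Lemma 3.4.** *On the good event, some recorded $\theta$ satisfies $v_\theta(s_0)\ge v^\circ(s_0)-2\rho$.*

#### Part 4: Rare alarms, and the proof of the theorem

**Lemma 3.5 (Rare alarms imply a high return).** *If $p_\theta\le\varepsilon/(8W)$, then $v^{\pi_\theta}(s_0)\ge\min\{V,v_\theta(s_0)\}-\varepsilon/2$.*

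*Proof of Theorem 3.1.* On the good event, Lemmas 3.4 and 3.5 show that the output has value at least

$$
v^\circ(s_0)-2\rho-\varepsilon/2\ \ge\ v^\circ(s_0)-\varepsilon.
$$

The counter's limit is $D=d\ln K+2d\ln(2560BH/\varepsilon)$. On every run there are thus at most $T=\lfloor D\rfloor+1$ iterations and at most $1+D/(1+\ln K)$ oracle calls. The number of interactions is at most

$$
T\big(n_{\rm roll}H(An_{\rm eval}+1)+An_{\rm ref}\big),
$$

where $n_{\rm roll}=\tilde O(V/\varepsilon)$, $n_{\rm eval}=\tilde O(HV^2/\varepsilon^2)$ and $n_{\rm ref}=\tilde O(KH^2V^2/\varepsilon^2)$. Processing a sample takes $O(d)$ operations, and updating the ellipsoid takes $O(d^2)$. ∎

### 3.2 Extensions

**Random initial states.** Prepend a state whose successor follows the initial distribution, and give it a feature coordinate of its own. Theorem 3.1 then applies with $(d+1,H+1,\sqrt2B)$ in place of $(d,H,B)$.

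**Misspecification.** The guarantee in [AJMF22] tolerates a uniform approximation error of order $\varepsilon/(H\sqrt d)$, up to logarithms. Taking $K=1$ below removes both the dimension and the logarithms.

**Theorem 3.6.** *Theorem 3.1 remains true if the equality in Assumption 2.2 is weakened to*

$$
\sup_s|v^\circ(s)-v_{\theta^\circ}(s)|\le\frac{\varepsilon}{1280H\sqrt K}.
$$

The right-hand side is $\rho$, and Appendix A works under this weaker hypothesis throughout.

## 4 How many interactions are necessary?

A learner that calls the oracle at every step need not estimate any TD errors in order to act well during training. One might expect such a learner to explore far less than Pythia. The next theorem rules this out.

**Theorem 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $d,A\ge2$ and $1\le V\le\min\{H,B\}$, and put $M=\min\{V,B/\sqrt d\}$. Suppose that $\varepsilon\le2^{-18}M$ and $H\ge C_0\ln(AV/\varepsilon)$.*

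*For every $Q\in\mathbb N$ there is a family of finite MDPs, with common states and features, satisfying Assumptions 2.1–2.3 with an optimal expert and $v^\circ\le V$. Any learner that makes at most $Q$ oracle calls and at most*

$$
c_0\,\frac{dAH^2V^2M}{\varepsilon^3}
$$

*interactions fails, on some member of the family and with probability greater than $1/4$, to return an $\varepsilon$-optimal lookahead policy. This remains true if the learner may reset to any previously visited state during training.*

When $B\ge V\sqrt d$ we have $M=V$, so the two theorems match.

**Corollary 4.2.** *Under the conditions of Theorem 4.1, let $B\ge V\sqrt d$. Among learners whose budgets do not depend on the number of states, the minimax number of interactions for success probability $3/4$ is $\tilde\Theta(dAH^2V^3/\varepsilon^3)$. It is attained with $\tilde O(d)$ oracle calls.*

**Intuition for the lower bound.** Each episode passes through one of a vast number of trees. Every node has an expert action and an equally good *decoy*, and the other actions are slightly worse. In an unfamiliar tree, a successful policy must play mostly good actions. It cannot tell the decoy from the expert's action, so it plays many decoys.

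Paths with many decoys occasionally lead to a decision that depends on one of $d-1$ unknown signs. The learner must therefore discover most of these signs during training. When $M=V$, this requires following about $dV/\varepsilon$ such paths. The oracle says nothing about where the decoys are, and locating them along one path costs about $AH^2V^2/\varepsilon^2$ samples. Appendix B gives the construction and the proof.

## 5 Related works

The closest work is [AJMF22], whose Theorem 3.1 is, to our knowledge, the best previous guarantee under these assumptions. That paper also proves an $\tilde\Omega(\sqrt d)$ lower bound on oracle calls for polynomially bounded learners. Theorem 4.1 concerns the other resource, interactions. Without an expert, TensorPlan [WAJ+21] has a cost exponential in $A$.

Later work on resets and experts uses different assumptions. Mhammedi, Foster and Rakhlin [MFR24] treat local simulators under coverability conditions; they call policies that sample at decision time *non-executable*. Jia et al. [JLR+23] consider expert oracles in agnostic policy learning. Viano et al. [VMH+26] study reward-free interactive imitation when the expert's *action*-value function is realizable. They trace the hardness of offline imitation to learners that match the expert's return without matching its state distribution. Our decoys exploit the same phenomenon, against interactive learners that observe rewards.

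On the technical side, testing candidates by rollouts, re-measuring at a failed state, and telescoping TD errors all come from [WAJ+21, AJMF22]. Summing variances along an episode follows [AMK13], and the inequality behind our score is used in [CMS07]. The slab update is a variant of the bounding-ellipsoid recursion of Fogel and Huang [FH82]; deep and parallel cuts are surveyed in [BGT81]. Ellipsoid methods have also been combined with expert feedback in inverse RL [AJS17, BKM+21]. The lower bound builds on two classical devices: slightly biased arms [MT04] and rarely encountered unknown labels [EHKV89, RYJR20]. Our construction makes their costs multiply in a way that the oracle cannot bypass.

## 6 Conclusion

Pythia reduces the exploration cost of competing with a linear-value expert to $\tilde O(dAH^2V^3/\varepsilon^3)$. In the regime of Corollary 4.2, no finite amount of additional advice improves this rate beyond logarithmic factors.

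Some cases remain open here. For $B<V\sqrt d$, our bounds differ by a factor $V\sqrt d/B\le\sqrt d$. The lower bound also does not cover sublogarithmic horizons, or output policies that can simulate several steps ahead at deployment.

## Appendix A. Proofs for Theorems 3.1 and 3.6

**Hyperparameters.** Set

$$
W=10V,\qquad \lambda=\frac{\varepsilon}{256W^2},\qquad \tau=\frac{\varepsilon}{32H},\qquad \eta=\frac{\tau}{5\sqrt K},\qquad \rho=\frac\eta8,
$$

$$
D=2d\ln\frac{2B}{\rho},\qquad T=\lfloor D\rfloor+1,\qquad n_{\rm roll}=\Big\lceil\frac{8W}{\varepsilon}\ln\frac{3T}{\delta}\Big\rceil,
$$

$$
L=\ln\frac{6Tn_{\rm roll}HA}{\delta},\qquad n_{\rm eval}=\Big\lceil\frac{L}{\lambda\tau}\Big\rceil,\qquad n_{\rm ref}=\Big\lceil\frac{32V^2L}{\eta^2}\Big\rceil.
$$

In place of exact linearity, we assume only that $\sup_s|v^\circ(s)-v_{\theta^\circ}(s)|\le\rho$.

### A.1 Part 1: Concentration bounds

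We first show that, for fixed $\theta$, $s$ and $a$,

$$
\mathbb P(\hat u<\mu-\tau)\le e^{-L},\qquad \mathbb P(\hat u>\mu+3\lambda\nu+\tau)\le e^{-L}.\tag{1}
$$

For $|x|\le1/4$ we have $e^{-x-x^2}\le1-x$ and $e^{x+x^2}\le1+x+3x^2$. Since $|Y|\le3W$, these inequalities apply to $x=\lambda Y$ and give

$$
\mathbb E\,e^{-\lambda(Y+\lambda Y^2)}\le e^{-\lambda\mu},\qquad \mathbb E\,e^{\lambda(Y+\lambda Y^2)}\le e^{\lambda(\mu+3\lambda\nu)}.
$$

By independence and Markov's inequality, each probability in (1) is at most $e^{-n_{\rm eval}\lambda\tau}\le e^{-L}$.

*Proof of Lemma 3.2.* Every batch is drawn afresh, so each bound below holds conditionally on the past.

For item 1, a candidate with $p_\theta>\varepsilon/(8W)$ passes with probability at most $e^{-n_{\rm roll}\varepsilon/(8W)}\le\delta/(3T)$.

For item 2, the algorithm computes at most $Tn_{\rm roll}HA$ scores. Suppose they all satisfy $\hat u\ge\mu-\tau$. Then $\mu(s,a)<-2\tau$ for every action at every alarm. Given $s$, the variable $Y$ lies in an interval of length $3W$, and $n_{\rm ref}\ge8W^2L/\tau^2$. By Hoeffding's inequality, its average exceeds $\mu+\tau$ with probability at most $e^{-16L/9}\le e^{-L}$.

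For item 3, the Bellman equation says that $R+v^\circ(S')-v^\circ(s)$ has mean zero under $\pi^\circ(s)$. It lies in an interval of length $2V$. Its average therefore exceeds $\eta/2$ in absolute value with probability at most $2e^{-n_{\rm ref}\eta^2/(8V^2)}\le e^{-L}$.

The total failure probability is at most

$$
\delta/3+\big(Tn_{\rm roll}HA+TA+T\big)e^{-L}\le\delta.\qquad∎
$$

### A.2 Part 2: Volume reduction

*Proof of Lemma 3.3.* Note that $\|\theta-c\|_{\Sigma^{-1}}=1$.

For item 1, expanding the square gives

$$
\|\theta'-c\|^2_{\Sigma^{-1}}=\|\theta'-\theta\|^2_{\Sigma^{-1}}+\frac{2\langle\varphi(s_0),\theta'-\theta\rangle}{\|\varphi(s_0)\|_\Sigma}+1.
$$

The middle term is nonnegative, so $\|\theta'-\theta\|^2_{\Sigma^{-1}}\le d-1\le de^{-1/d}$. Thus $\theta'\in\mathcal E(\theta,e^{-1/d}\Sigma)$. The determinant claim is immediate.

For item 2, let $(c_+,\Sigma_+)$ be the updated pair and put $t=|z|/\sqrt{1+u}$. By the Sherman–Morrison formula,

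$$
\Sigma_+=e^{(1-t^2)/d}(\Sigma^{-1}+xx^\top)^{-1}\succ0.
$$

Completing the square gives

$$
\|\theta'-c\|^2_{\Sigma^{-1}}+(\langle x,\theta'\rangle+y)^2=\|\theta'-c_+\|^2_{\Sigma^{-1}+xx^\top}+t^2.
$$

For $\theta'$ as in the statement, the left side is at most $d+1$. Since $d+1-t^2\le de^{(1-t^2)/d}$, we obtain $\theta'\in\mathcal E(c_+,\Sigma_+)$.

By Cauchy–Schwarz, $Z\le|z|+\sqrt u\le(1+t)\sqrt{1+u}$. Hence

$$
\ln\frac{\det\Sigma_+}{\det\Sigma}=1-t^2-\ln(1+u)\le1-t^2+2\ln(1+t)-2\ln Z\le2-2\ln Z.
$$

The last step uses $\ln(1+t)\le t$ and $2t-t^2\le1$. ∎

### A.3 Part 3: Optimism

*Proof of Lemma 3.4.* Let $\mathcal B$ be the Euclidean ball of radius $\rho$ around $\theta^\circ$. Every $\theta'\in\mathcal B$ satisfies

$$
\sup_s|v_{\theta'}(s)-v^\circ(s)|\le2\rho=\eta/4.\tag{2}
$$

The initial ellipsoid is the ball of radius $2B$ around the origin, so it contains $\mathcal B$.

Suppose that every recorded $\theta$ has $v_\theta(s_0)<v^\circ(s_0)-2\rho$. We use Lemma 3.3 to check that each update retains $\mathcal B$ and lowers $\ln\det\Sigma$ by at least the amount added to $\Gamma$.

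- *Pass.* By (2), $v_{\theta'}(s_0)>v_\theta(s_0)$ for all $\theta'\in\mathcal B$. The decrease is $1$.
- *Range cut.* By (2), $|v_{\theta'}(\tilde s)|\le2V$ on $\mathcal B$, whereas $|v_\theta(\tilde s)|>10V$. We may take $Z=5$, and $2\ln5-2>1$.
- *Oracle cut.* Write $\mathrm{res}(\theta')=\tilde r+\langle\tilde\varphi-\varphi(s),\theta'\rangle$. By (2) and item 3 of Lemma 3.2, $|\mathrm{res}(\theta')|\le\eta$ on $\mathcal B$. No range cut was applicable, so $f_\theta=v_\theta$ at $s$ and at all the freshly drawn successors. Item 2 of Lemma 3.2 therefore gives $\mathrm{res}(\theta)\le-\tau$. We may take $Z=\tau/\eta=5\sqrt K$, and the decrease exceeds $1+\ln K$.

At termination $\Gamma>D$, so

$$
\det\Sigma<(4B^2/d)^de^{-D}=(\rho^2/d)^d.
$$

The final ellipsoid thus has smaller volume than $\mathcal B$, although it contains $\mathcal B$. This is a contradiction. ∎

### A.4 Part 4: Rare alarms imply a high return

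*Proof of Lemma 3.5.* Write $f=f_\theta$. Let $(S_h,a_h,R_h)_{h\le H}$ be an episode of $\pi_\theta$ with $S_1=s_0$, and let $Y_h=R_h+f(S_{h+1})-f(S_h)$.

Call a pair $(s,a)$ *sound* if $\mu(s,a)+3\lambda\nu(s,a)\ge-4\tau$. Let $\sigma$ be the first step at which an unsound pair is played, with $\sigma=H+1$ if there is none. If an unsound pair is played without an alarm, then $\hat u\ge-3\tau>\mu+3\lambda\nu+\tau$ for that pair. By (1),

$$
\mathbb P(\sigma\le H)\le p_\theta+HAe^{-L}\le\frac{\varepsilon}{4W}.
$$

Since $f\le W$ and $f$ vanishes at the terminal state, $\mathbb E f(S_\sigma)\le\varepsilon/4$. Define

$$
\bar r=\mathbb E\sum_{h<\sigma}R_h,\qquad \bar\nu=\mathbb E\sum_{h<\sigma}\nu(S_h,a_h),\qquad G=3\lambda\bar\nu+4H\tau.
$$

Rewards are nonnegative, so $v^{\pi_\theta}(s_0)\ge\bar r$. We may assume $\bar r\le V$, as otherwise the claim holds.

The event $\{h<\sigma\}$ is determined before the $h$-th transition is drawn. Telescoping and soundness thus give

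$$
\bar r+\mathbb Ef(S_\sigma)-f(s_0)=\mathbb E\sum_{h<\sigma}\mu(S_h,a_h)\ge-G.\tag{3}
$$

It remains to bound $G$. Put $g_h=f(S_h)+W\in[0,2W]$. Then

$$
(g_{h+1}-g_h)^2=g_{h+1}^2-g_h^2+2g_h(R_h-Y_h).
$$

For $h<\sigma$, the conditional mean of $R_h-Y_h$ is at most the nonnegative quantity $r(S_h,a_h)+3\lambda\nu(S_h,a_h)+4\tau$. Summing gives

$$
\mathbb E\sum_{h<\sigma}(g_{h+1}-g_h)^2\le4W^2+4W(\bar r+G).
$$

We also have $Y_h^2\le2R_h+2(g_{h+1}-g_h)^2$. Using $\bar r\le W/10$ and $W\ge10$, we obtain

$$
\bar\nu\le2\bar r+8W^2+8W(\bar r+G)\le9W^2+8WG.
$$

Substituting this into the definition of $G$ yields

$$
G\le\frac{27\varepsilon}{256}+24\lambda WG+\frac\varepsilon8.
$$

Since $24\lambda W\le1/100$, it follows that $G\le\varepsilon/4$. By (3), $\bar r\ge f(s_0)-\varepsilon/2$. Finally, $f(s_0)\ge\min\{V,v_\theta(s_0)\}$. ∎

## Appendix B. Proof of Theorem 4.1

### B.1 The MDP construction

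Let $N$ be the interaction budget in the theorem. Set

$$
k=\lfloor H/3\rfloor,\qquad U=\frac V4,\qquad \gamma=\frac{2^{16}\varepsilon}{V},\qquad p=\frac{2^{16}\varepsilon}{M},
$$

so that $\gamma\le p\le1/4$. Fix an integer $J\ge\max\{100(N+Q),10^4/p\}$. For a sufficiently large $C_0$, the hypothesis on $H$ ensures

$$
k\ge H/4,\qquad 2k+3\le H,\qquad e^{-k/512}\le\frac{\gamma^2}{Ak^2}\le\frac1{100}.\tag{4}
$$

**States.** Apart from $s_0$, the states are as follows.

- There are $J$ complete $A$-ary *trees* of depth $k$, rooted in layer $2$. Their internal nodes are called *gates*. Their leaves are in layer $k+2$.
- Tree $j$ has a *junction* $(j,i)$ in layer $k+3$ for each $i\in[d-1]$.
- There are *lines* named win, lose, and $(i,\xi)$ for $i\in[d-1]$ and $\xi\in\{\pm1\}$. A line has one state in each of the layers $2,\dots,H$, and every action advances along it.

**Secrets.** An instance is specified by the following mutually independent variables.

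- Each $i\in[d-1]$ has a uniform sign $b_i$.
- Each gate $u$ has an expert action $a_u^\circ$ and a decoy $a_u'$, both uniform on $[A]$. They may coincide. Actions in $\{a^\circ_u,a'_u\}$ are *good*, and the rest are *bad*.
- Each junction has an expert action, uniform on $\{1,2\}$.
- Each tree $j$ has a *type* $\iota_j$, uniform on $[d-1]$, and is *live* with probability $p$.

At all other states the expert plays action $1$.

Give action $a$ at gate $u$ the score $0$ if $a=a_u^\circ$, the score $+1$ if $a=a'_u\ne a^\circ_u$, and the score $-1$ if $a$ is bad. A leaf is *open* if the scores along its path sum to at least $k/8$.

**Transitions.**

- From $s_0$, every action leads to a uniformly random root.
- At a gate, action $a$ leads to child $a$ with probability $1-1/k$. Otherwise the episode *exits* to the win or lose line. Given an exit, the win line has probability $1/2+\gamma$ for a good action and $1/2$ for a bad one.
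- An open leaf of a live tree $j$ leads to junction $(j,\iota_j)$. Every other leaf leads to the win line.
- At junction $(j,i)$, actions of the same parity as the expert's lead to line $(i,b_i)$. The others are *wrong*, and lead to line $(i,-b_i)$.

**Rewards.** Only lines give reward. Each pays a fixed total in equal instalments over the last $k$ layers. The total is $U$ on the win line and on $(i,b_i)$, it is $U-M/4$ on $(i,-b_i)$, and it is $0$ on the lose line. By (4), rewards lie in $[0,1]$, and every line is entered in time to collect its full total.

**Lemma B.1 (Realizability).** *The expert is optimal and $v^\circ\le V$. Assumption 2.2 holds with features that do not depend on the secrets.*

*Proof.* Leaves and junctions have expert value $U$. All gates at depth $h$ have the same expert value $v_h$, given by

$$
v_k=U,\qquad v_h=(1-1/k)v_{h+1}+(1/2+\gamma)U/k.
$$

The gap $v^\circ(s)-\mathbb E[R+v^\circ(S')\mid s,a]$ is $\gamma U/k$ for a bad action and $M/4$ for a wrong action. It is zero in every other case. Hence the expert is optimal, and all values lie in $[0,U]$.

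Index coordinates by $0,\dots,d-1$, and put $\theta^\circ=\frac12(V,Mb_1,\dots,Mb_{d-1})$. Then $\|\theta^\circ\|_2^2\le B^2/2$. At a state of line $(i,\xi)$ where a fraction $t$ of the total remains to be paid, set

$$
\varphi(s)=t\left(\Big(\frac12-\frac{M}{4V}\Big)e_0+\frac\xi4e_i\right).
$$

This gives $v_{\theta^\circ}(s)=t(U-M/8+\xi b_iM/8)=v^\circ(s)$. At every other state, $v^\circ(s)$ does not depend on the secrets, and we set $\varphi(s)=(2v^\circ(s)/V)e_0$. All features have norm at most $1$. ∎

### B.2 Training discovers few signs

From now on, probabilities include the draw of the instance. Call a type $i$ *discovered* if the learner visits some junction $(j,i)$ during training. Let $O_j$ be the event that it visits an open leaf of tree $j$. Let $n_j$ be its number of interactions at gates of that tree.

**Lemma B.2 (Open leaves are expensive).** *There is an absolute constant $C_1$ such that, for every $j$,*

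$$
\mathbb P(O_j\mid j\text{ not live})\le\frac{C_1\gamma^2}{Ak^2}\,\mathbb E[n_j\mid j\text{ not live}].
$$

*Proof.* Condition on tree $j$ not being live, on the learner's random seed, and on all secrets except the decoys of tree $j$. This fixes every oracle answer. The remaining secrets affect only the transitions at gates of tree $j$.

*Step 1: the posterior.* Let $P_0$ and $P_1$ be the laws of the outcome (child, win or lose) of a bad and a good action, respectively. Since $\gamma\le1/4$,

$$
\kappa:=\mathrm{KL}(P_0\|P_1)=-\frac1{2k}\ln(1-4\gamma^2)\le\frac{3\gamma^2}{k}.
$$

For a gate $u$ of tree $j$ and an action $a\ne a_u^\circ$, let $\Lambda_{u,a}$ be the product of $P_1(o)/P_0(o)$ over the outcomes $o$ seen so far at $(u,a)$. Set $\Lambda_{u,a_u^\circ}=1$. Define

$$
Z_u=\frac1A\sum_a\Lambda_{u,a},\qquad \Phi_u=\frac1A\sum_a\big(\Lambda_{u,a}-1-\ln\Lambda_{u,a}\big)\ge0.
$$

As a function of the decoys, the likelihood of the transcript is proportional to $\prod_u\Lambda_{u,a'_u}$. Under the posterior, the decoys are therefore independent, and $a'_u=a$ has probability $w_u(a)=\Lambda_{u,a}/(AZ_u)$.

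*Step 2: exposed gates.* Put $\omega=200^{-2}$. Call $u$ *exposed* from the first time that $\Phi_u>\omega$ onwards. The inequality $x-1-\ln x\ge(\sqrt x-1)^2$ and the triangle inequality in $\ell_2$ give

$$
\big|\sqrt{Z_u}-1\big|\le\sqrt{\Phi_u},\qquad \sqrt{\Lambda_{u,a}/A}\le A^{-1/2}+\sqrt{\Phi_u}.\tag{5}
$$

At an unexposed gate we thus have $Z_u\ge1/2$ and, for every $a$,

$$
w_u(a)\le\left(\frac{2^{-1/2}+1/200}{1-1/200}\right)^2\le\frac12+\frac1{64}.\tag{6}
$$

*Step 3: few gates become exposed.* Let $\Psi_u=\Phi_u/Z_u$, frozen at the moment of exposure. It is nonnegative and starts at $0$. By (5), its value at exposure is at least $\Phi_u/(1+\sqrt{\Phi_u})^2\ge\omega/2$.

Suppose the learner plays $a\ne a_u^\circ$ at an unexposed gate $u$. Write $Z_u^+(o)$ and $\Phi_u^+(o)$ for the values after outcome $o$. Given the past, that outcome has probability

$$
w_u(a)P_1(o)+(1-w_u(a))P_0(o)=P_0(o)\,\frac{Z_u^+(o)}{Z_u}.
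$$

The conditional expectation of the new value of $\Psi_u$ is therefore

$$
\frac1{Z_u}\sum_oP_0(o)\Phi_u^+(o)=\frac{\Phi_u+\kappa/A}{Z_u}\le\Psi_u+\frac{2\kappa}{A}.
$$

No other kind of step changes any $\Psi_u$. Summing over the finitely many steps, the expected final value of $\sum_u\Psi_u$ is at most $2\kappa\,\mathbb E[n_j]/A$. By Markov's inequality,

$$
\mathbb P(\text{at least }k/32\text{ gates become exposed})\le\frac{128\,\kappa}{\omega Ak}\,\mathbb E[n_j].\tag{7}
$$

*Step 4: guessing an open leaf.* To visit a leaf, the learner must play the corresponding action at its parent. Suppose it does so while fewer than $k/32$ gates are exposed. Given the past, the $k$ scores along the leaf's path are independent and lie in $[-1,1]$.

At an unexposed gate, the mean score is either $0$ or $2w_u(a)-1$, which is at most $1/32$ by (6). The total score thus has mean at most $k/16$. By Hoeffding's inequality, the leaf is open with conditional probability at most $e^{-k/512}$.

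Summing over these attempts and adding (7), we obtain

$$
\mathbb P(O_j)\le\left(\frac{384\gamma^2}{\omega Ak^2}+e^{-k/512}\right)\mathbb E[n_j].
$$

Now apply (4), and average over the seed and the other secrets. ∎

**Lemma B.3.** *If $c_0$ is small enough, the expected number of discovered types is at most $(d-1)/100$.*

*Proof.* Tree $j$ contributes at most one discovered type, and only if it is live and $O_j$ occurs. Its liveness affects only the transitions out of its open leaves, so it has no effect on the run before such a leaf is visited. Hence $O_j$ is independent of whether tree $j$ is live.

We also have $\mathbb E[n_j\mid j\text{ not live}]\le\mathbb E[n_j]/(1-p)\le2\mathbb E[n_j]$ and $\sum_jn_j\le N$. By Lemma B.2, the expected number of discovered types is at most

$$
p\sum_j\mathbb P(O_j\mid j\text{ not live})\le\frac{2C_1p\gamma^2N}{Ak^2}\le2^{53}C_1c_0\,d.
$$

Since $d\ge2$, a sufficiently small absolute constant $c_0$ gives the claim. ∎

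### B.3 A successful policy needs the signs

Let $\hat\pi$ be the learner's output. The exit probability does not depend on the action or on the secrets. An episode therefore reaches a leaf with probability $(1-1/k)^k\ge1/4$.

Define a *test episode* to be an episode of $\hat\pi$ conditioned on having no exit. Equivalently, we draw a uniform tree and force each gate to move to the chosen child, while $\hat\pi$ still sees the true one-step laws. Given the instance and the training transcript, let

- $\alpha$ be the probability that a test episode contains more than $k/32$ bad actions;
- $\beta$ be the probability that it contains a wrong action at a junction.

**Lemma B.4.** *If $\hat\pi$ is $\varepsilon$-optimal, then $\alpha+2\beta/p\le1/128$.*

*Proof.* By telescoping, $v^\circ(s_0)-v^{\hat\pi}(s_0)$ is the expected sum of the nonnegative gaps listed in the proof of Lemma B.1. Keeping only episodes without an exit gives

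$$
\varepsilon\ge\frac14\left(\frac{\gamma U}{32}\alpha+\frac M4\beta\right)=128\,\varepsilon\alpha+4096\,\varepsilon\frac\beta p\ge128\,\varepsilon\left(\alpha+\frac{2\beta}p\right).\qquad∎
$$

**Lemma B.5.** $\mathbb E[\alpha+2\beta/p]\ge0.97$.

*Proof.* Draw the instance, train the learner, and run one test episode. Let $j$ be its tree. Let $F$ be the event that training neither visited nor queried any gate, leaf or junction of tree $j$. Then $\mathbb P(F^c)\le(N+Q)/J\le0.01$.

On $F$, the likelihood of the training transcript does not involve the secrets of tree $j$. Nor does it involve $b_i$ for an undiscovered type $i$. Indeed, $b_i$ affects no oracle answer, and the transitions and rewards that it affects can only be sampled after visiting a junction of type $i$. Given the transcript, $j$ and $F$, all these variables are thus independent and have their prior laws. By Lemma B.3,

$$
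\mathbb P(F,\ \iota_j\text{ discovered})\le0.01.
$$

We next show that the test episode usually reaches an open leaf unless it plays many bad actions. At a gate $u$, the one-step laws reveal only the unordered set $\{a_u^\circ,a_u'\}$. Let $\tilde a$ be the action played if it is good, and the smallest good action otherwise.

The set has two elements with probability $1-1/A$, and in that case each is equally likely to be the expert's action. On $F$, the event $\tilde a\ne a_u^\circ$ therefore has probability $(1-1/A)/2\ge1/4$, conditionally on everything at the earlier gates. By Hoeffding's inequality and (4), it occurs at $3k/16$ or more gates, except with probability $e^{-k/128}\le0.01$.

The score of the path is at least the number of these gates minus twice the number of bad actions. If there are at least $3k/16$ such gates and at most $k/32$ bad actions, the leaf is open. Consequently, the event

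$$
E=F\cap\{\iota_j\text{ undiscovered}\}\cap\{\text{the leaf reached is open}\}
$$

has probability at least $0.97-\mathbb E[\alpha]$.

Liveness does not affect the path to the leaf. Given $E$, tree $j$ is therefore live with probability $p$, in which case the episode reaches junction $(j,\iota_j)$. The one-step laws there reveal which line the odd actions lead to. This information is independent of $b_{\iota_j}$, because the expert's action at that junction is uniform on $\{1,2\}$ and has not been observed. So $\hat\pi$ plays a wrong action with probability $1/2$. We conclude that

$$
\mathbb E[\beta]\ge\frac p2\big(0.97-\mathbb E[\alpha]\big).\qquad∎
$$

*Proof of Theorem 4.1.* By Lemma B.1, every instance satisfies the required assumptions. Let $\ell$ be the fraction of live trees. Then $\beta\le\ell$, so

$$
\alpha+2\beta/p\le3+2|\ell/p-1|.
$$

Since $J\ell$ is binomial, $\mathbb E|\ell/p-1|\le(Jp)^{-1/2}\le0.01$. Lemmas B.4 and B.5 now give

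$$
0.97\le\frac1{128}+3\,\mathbb P(\hat\pi\text{ is not }\varepsilon\text{-optimal})+0.02.
$$

The failure probability, averaged over the instances, exceeds $0.31$. It therefore exceeds $1/4$ on some instance. ∎
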